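\documentclass[twocolumn,amsmath,amssymb,nobibnotes,prl]{revtex4}

\begin{document}

\title{Sustained Chaos in Large All-to-All Networks of Leaky Integrate-and-Fire\\
Oscillators with Weak Delayed Excitatory Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
All-to-all networks of identical pulse-coupled oscillators with delayed excitatory coupling have been reported, on numerical grounds, to approach a periodic solution from any initial phases. We prove that this fails for leaky integrate-and-fire oscillators. For every value of the leak, every delay shorter than one third of the free period, every sufficiently weak coupling and every sufficiently large network, there is a nonempty open set of initial phases with sensitive dependence. From almost every point of this set the firing pattern has positive entropy. Moreover, the interspike intervals of a fixed fraction of the oscillators deviate infinitely often from any periodic sequence, by an amount independent of the network size.
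\end{abstract}

\maketitle

Pacemaker cells, fireflies and neurons interact through brief pulses, and the first question about any model of such a population is what it does in the long run. For identical oscillators with instantaneous all-to-all excitation, Mirollo and Strogatz \cite{MS} answered this question, which goes back to Peskin \cite{Peskin}: almost every solution synchronizes. A transmission delay changes the answer. Ernst, Pawelzik and Geisel \cite{Ernst} found states with several synchronized groups, and Timme, Wolf and Geisel \cite{Timme} showed that such periodic states can attract open sets although they are unstable (see also \cite{Ashwin}). Periodicity itself, however, seemed to survive the delay. Gerstner \cite{Gerstner} established convergence to periodic solutions for units without leak. For dissipative units coupled all-to-all, convergence from arbitrary initial phases is reported as a numerical fact in \cite{Zumdieck,WC}, and all orbits computed for three oscillators in \cite{Li} are eventually periodic.

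The rigorous results on the delayed model point in the same direction. Wu and Chen \cite{WC07,WC} identified a region of delays and coupling strengths in which complete synchronization cannot arise, but the firing is strongly constrained. There every interspike interval exceeds the delay, the firing order is preserved, and oscillators that fire together once stay together. Chaos has been observed numerically after a change of model: as a transient in diluted networks \cite{Zumdieck}, under a periodic drive \cite{Zhou}, with two populations \cite{Olmi}, and for inhibitory quadratic neurons \cite{Pazo}. To our knowledge, it has remained open whether the homogeneous delayed excitatory network always settles into a periodic state.

In this Letter we show that it does not. For the leaky integrate-and-fire model used in \cite{WC}, we construct open sets of initial phases with sustained chaos. They exist inside the region where the firing order is preserved, and the parameters need no fine tuning: any delay below one third of the free period and any sufficiently weak coupling will do, provided that the network is large.

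The system consists of $N$ oscillators with phases $\phi_i\in[0,1]$, which obey $\mathrm{d}\phi_i/\mathrm{d}t=1$ between events. On reaching $1$, an oscillator fires and is reset to $0$. Its spike reaches each of the other oscillators a time $\tau$ later. The simultaneous arrival of $n$ spikes causes the jump
\begin{equation}
\phi\mapsto f^{-1}\Big(\min\Big[1,\,f(\phi)+\frac{n\varepsilon}{N-1}\Big]\Big),
\label{jump}
\end{equation}
where
\begin{equation}
f(\phi)=I(1-e^{-\gamma\phi}),\quad \gamma=\ln\frac{I}{I-1},\quad I>1.
\label{lif}
\end{equation}
A spike arriving at the moment of a firing has no effect after the reset. As in \cite{WC}, the system starts at $t=0$ with phases in $(0,1]$ and no spikes in transit. We call a firing {\it triggered} if it coincides with the arrival of a spike, and {\it spontaneous} otherwise.

Suppose that the members of a set $F$ of oscillators fire together from their second firing on. Number their firings $j=0,1,2,\ldots$. For $j\geq1$, let $T_j$ be the interspike interval that follows firing $j$, and put $\sigma_j=1$ if this firing is spontaneous and $\sigma_j=0$ if it is triggered.

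{\it Theorem 1:} Let $I>1$ and $0<\tau<1/3$. There is $\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0)$ there are constants $c>0$, $\theta>1$ and $N_0$ for which the following holds. For every $N\geq N_0$ there exist a nonempty open set $U\subset(0,1)^N$ of initial phases and a set $F$ of at least $cN$ oscillators such that, in every solution starting in $U$, the members of $F$ fire together from their second firing on. These solutions have three properties.

{\it Property 1:} Arbitrarily close to any point of $U$ there are points of $U$ whose intervals $T_j'$ satisfy $\sup_j|T_j-T_j'|\geq c$.

{\it Property 2:} For Lebesgue almost every point of $U$ and every $n\geq1$, the sequence $(\sigma_j)$ contains at least $\theta^n$ different words of length $n$.

{\it Property 3:} For almost every point of $U$ and every periodic sequence $(\pi_j)$, we have $\limsup_{j\to\infty}|T_j-\pi_j|\geq c$. In particular, the solution does not approach a periodic solution.

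We may take $\varepsilon_0<1-f(\tau)$, so that $(\tau,\varepsilon)$ lies in the region $\mathcal{A}_1$ of \cite{WC}. The solutions of Theorem 1 contain one group that is synchronized at the start and never triggered again, as happens for unstable attractors \cite{Timme}. If a smaller amplitude is accepted, no such group is needed.

{\it Theorem 2:} Theorem 1 also holds with $|F|=\lfloor\sqrt N\rfloor$ in place of $|F|\geq cN$, with $c/N$ in place of $c$ in Properties 1 and 3, and with the additional conclusion that every oscillator but one is triggered at least once in any three consecutive firings.

The mechanism is as follows. Most oscillators form a {\it clock}, a ring of synchronized groups each of which is triggered by another. Several volleys of spikes are in transit at any time, and their relative timing is conserved, so the clock can store a periodic signal. Neutral families of this kind were described for $N=3$ by Li, Lin and Efstathiou \cite{Li}. A {\it leader} $L$ fires spontaneously, near an unstable position between two volleys. It usually triggers a {\it follower} $F$. Every few cycles, the stored signal brings $F$ to the verge of firing by itself, and $F$ does so exactly when $L$ has drifted early. The spikes of $L$ then reach $F$ just after its reset and advance its next firing. This makes the next volley of $F$ less effective, which delays $L$. The position of $L$ is thus stretched and cut back for ever, as in the expanding interval maps of R\'enyi and Parry \cite{Renyi}.

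We begin by making the firing rule linear. Put
\[
\Lambda=e^{\gamma},\quad q=e^{\gamma\tau},\quad E=\frac{\varepsilon}{I-1},\quad a=\frac{E}{N-1}.
\]
From now on ``time'' means $x=x_{\rm s}e^{\gamma t}$, where the starting value $x_{\rm s}>0$ is at our disposal. A spike emitted at $x$ arrives at $qx$. The variable $y_i=xe^{\gamma(1-\phi_i)}$ is constant between events. By (\ref{jump}) and (\ref{lif}), a spike arriving at $x$ lowers $y_i$ by $ax$. The oscillator fires as soon as $y_i\leq x$, and $y_i$ is then reset to $\Lambda x$. Hence an oscillator that fires at $x$ fires next at the first $x'>x$ for which the {\it overshoot}
\begin{equation}
x'+a\sum_{x<u\leq x'}u-\Lambda x
\label{rule}
\end{equation}
is nonnegative. Here $u$ runs over the arrival times of the spikes it receives, with multiplicity. For the first firing, the sum starts at $x_{\rm s}$ and $\Lambda x$ is replaced by the initial value of $y_i$.

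A volley of $n$ simultaneous spikes is said to have strength $na$. Since (\ref{rule}) increases strictly with $x'$, the next firing occurs at $x'$ if the overshoot there is zero. It also occurs at $x'$ if a volley of strength $\nu$ arrives there and the overshoot lies in $(0,\nu x')$. The initial phases determine the solution uniquely, so a proposed family of firing times is verified by checking these conditions. The proof of the two theorems has six steps.

\medskip
\noindent{\bf Step 1}: {\it An ideal clock.}

In Steps 1 and 2, asymptotic notation refers to $\varepsilon\to0$, with constants depending only on $I$ and $\tau$. For positive integers $K$ and $k$, put
\[
r=q^{1/k},\quad s=\ln r,\quad R=r^K,\quad \lambda=\frac{\Lambda}{R},\quad \mu=\frac EK,
\]
and, when $R<\Lambda$, define $\beta$ by
\begin{equation}
\mu\sum_{i=1}^{K}r^i=\beta(\Lambda-R).
\label{beta}
\end{equation}
The ideal clock has $K$ groups $G_n$, indexed modulo $K$. Group $G_n$ fires at $r^n$, and its volley, of strength $\mu$, reaches every oscillator at $r^{n+k}$. If $1<\beta<r$, then (\ref{beta}) says that an additional oscillator firing at $\beta$ fires again, spontaneously, at $R\beta$.

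{\it Lemma 1:} For all small $\varepsilon$ there are coprime $K$ and $k$ such that $\lambda>1$ and $r^{1/4}\leq\beta\leq r^{3/4}$, and such that $k\to\infty$, $K/k\to1/\tau$, $K=O(1/\varepsilon)$ and $\lambda\to1$.

To prove this, consider
\[
\Psi(R)=\frac{E(R-1)}{(\Lambda-R)\ln R},
\]
which increases from $\varepsilon$ to $\infty$ on $(1,\Lambda)$. Let $\Psi(R_*)=1$. Then $\Lambda-R_*\sim E(\Lambda-1)/\gamma$, so
\[
\rho:=\frac{\ln R_*}{\ln q}=\frac1\tau-(c_1+o(1))\varepsilon
\]
with $c_1>0$. Fix a small $c_2\in(0,c_1)$. Dirichlet's approximation theorem gives coprime $K,k$ with $1\leq k\leq1/(c_2\varepsilon)$ and $|K-k\rho|\leq c_2\varepsilon$. If $k$ did not tend to infinity, $K$ and $k$ would be constant along a sequence $\varepsilon\to0$. Then $K=k/\tau$ and $|K-k\rho|\sim kc_1\varepsilon$, a contradiction. So $k\to\infty$ and $s\to0$.

Now $|\ln R-\ln R_*|\leq c_2\varepsilon s$, which gives $1<\lambda\to1$. Between $R$ and $R_*$ we have $\mathrm{d}\ln\Psi/\mathrm{d}\ln R=O(1/\varepsilon)$, with a constant independent of $c_2$. Thus $|\ln\Psi(R)|\leq s/8$ if $c_2$ is small. Finally, $\beta=\Psi(R)\,s/(1-e^{-s})$, so $\ln\beta=\ln\Psi(R)+s/2+O(s^2)$. This proves Lemma 1.

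In the ideal clock, the overshoot of $G_n$ at $r^{n+K}$ is $Wr^n$, where
\begin{eqnarray}
W&=&R+\mu\sum_{i=1}^Kr^i-\Lambda=(\beta-1)(\Lambda-R)\nonumber\\
&=&\mu(R-1)\frac{1-1/\beta}{1-1/r}.
\label{W}
\end{eqnarray}
By Lemma 1, the last fraction lies in $[1/5,4/5]$ for small $\varepsilon$. Therefore
\begin{equation}
\frac{\mu(R-1)}5\leq W<W+\mu\leq\mu R-\frac{\mu(R-1)}5.
\label{margin}
\end{equation}
So $G_n$ is indeed triggered at $r^{n+K}$. This remains true if any part of the volley due at $r^n$ reaches it just after its reset.

\medskip
\noindent{\bf Step 2}: {\it Starting the clock.}

Since no spikes are in transit at the start, the groups that fire first miss up to $k$ volleys. We compensate by changing the first $2k$ firing times. Given times $x_n$, $n>-2k$, write
\[
W_n=Rr^n+\mu\sum_{l:\;x_n<qx_l\leq Rr^n}qx_l-\Lambda x_n .
\]

{\it Lemma 2:} For all small $\varepsilon$ there is an increasing sequence $(x_n)_{n>-2k}$ such that: (i) $x_n-r^n$ is $O(\varepsilon)$ for all $n$, is $O(\mu)$ for $n\geq-k$, and vanishes for $n\geq1$; (ii) no $x_n$ with $n\leq0$ equals an arrival time $qx_l$; (iii) $0<W_n<\mu Rr^n$ for all $n$, and for $n\geq1$ this holds whether or not the term $l=n-k$ is included in the sum.

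By Lemma 1,
\[
\varepsilon=O(s),\qquad \mu=O(\varepsilon s),\qquad \varepsilon^2=O(\mu).
\]
For $-2k<n\leq2K$, the numbers $r^n$ lie between positive constants and have gaps of order $s$. Start with
\[
x_n'=r^n-\frac{\mu}{\Lambda}\sum_{n<i\leq-k}r^i=r^n+O(\varepsilon).
\]
The gaps of this sequence are at least those of $r^n$. For $n\leq0$, the corresponding value of $W_n$ differs from $Wr^n$ for three reasons. First, the arrivals at $r^i$ with $n<i\leq-k$ are absent; this is cancelled exactly by the change in $\Lambda x_n$. Second, $k$ arrivals have moved by $O(\varepsilon)$, which contributes $O(\varepsilon^2)$. Third, $O(1)$ arrivals have moved across $x_n'$, which contributes $O(\mu)$. Hence $|W_n|\leq C_1\mu$ for a constant $C_1$.

Fix $C_2$ with $\Lambda C_2>C_1+3+\Lambda$, and put $h=(\Lambda-1)/4$. For $n=1-2k,\ldots,0$ in turn, we replace $x_n'$ by a point $x_n$ of $[x_n'-C_2\mu,x_n'+C_2\mu]$. At stage $n$, regard $W_n$ as a function of $x_n$ on this interval, with all arrivals held at their current positions. Since $\mu=o(s)$, the interval contains at most one arrival. So the function has slope $-\Lambda$ and at most one downward jump, of size $\mu r^n(1+o(1))$.

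The earlier stages have moved at most one arrival across $x_n'$, and have otherwise changed the sum by $O(\varepsilon\mu)$. Thus $|W_n|\leq(C_1+3)\mu$ at the midpoint, and the function passes from above $\mu Rr^n$ to below $0$. The interval $(h\mu r^n,(R-h)\mu r^n)$ has length $(1+2h+o(1))\mu r^n$, which exceeds the jump. We can therefore choose $x_n$, different from every arrival, so that $W_n$ lies in it.

The arrivals $qx_l$ with $n\leq l\leq0$ stay strictly between $x_n$ and $Rr^n$, because $K>3k$. Their displacement in this and later stages changes $W_n$ by only $O(\varepsilon\mu)$, so (iii) holds for $n\leq0$. For $n\geq1$ keep $x_n=r^n$. Then $r^{-n}W_n$ equals $W$ or $W+\mu$ up to $O(\varepsilon\mu)$, and (\ref{margin}) applies. This proves Lemma 2.

\medskip
\noindent{\bf Step 3}: {\it Leader, follower and stored signal.}

Fix $\varepsilon$ small enough for the estimates above, and such that
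\begin{equation}
k\geq3,\quad K>3k,\quad \lambda<R,\quad \lambda^2(2\lambda^3-1)<2.
\label{small}
\end{equation}
Divide the oscillators into the $K$ clock groups, a nonempty set $L$, and a set $F$ with $|F|=\lfloor(N|L|)^{1/2}\rfloor$. Put
\[
\alpha=a|L|,\qquad m=a|F|,\qquad \nu_n=a|G_{n-k}|.
\]
From here on, asymptotic notation refers to $\alpha\to0$, with constants that may depend on $\varepsilon$. We have $a\leq\alpha$, and $m$ is of exact order $\sqrt\alpha$. The clock groups will have $\nu_n=\mu+o(1)$.

We look for solutions of the following form. Group $G_n$ fires at $X_n=r^n(1+\delta_n)$, where $\delta$ has period $k$, so that $qX_{n-k}=X_n$. In round $j$, the leader fires at $R^j\xi_j$ and the follower at $qR^j(\xi_j-w_j)$, with $w_j\geq0$. Thus $\sigma_j=1$ exactly when $w_j>0$. We require $\delta_n=o(1)$, $\xi_j=\beta+o(1)$ and $w_j=o(1)$. By (\ref{margin}), the firing rule then holds for all clock groups.

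Between rounds $j$ and $j+1$, the leader receives the clock volleys at $X_{jK+1},\ldots,X_{jK+K}$, and the follower receives those with indices larger by $k$. Their contributions are measured by
\begin{eqnarray*}
P_j&=&R^{-1}\sum_{i=1}^K\nu_ir^i(1+\delta_{jK+i}),\\
Q_j&=&R^{-1}\sum_{i=1}^K\nu_{i+k}r^i(1+\delta_{jK+i}).
\end{eqnarray*}
Define also
\begin{eqnarray*}
&&b=mq^2/R,\qquad A=\lambda-b-(\alpha-a)q/R,\\
&&\Delta=q\,[m(q-1)+\alpha]/R,\qquad B=A+\Delta+b.
\end{eqnarray*}
Here $A,B\to\lambda$, while $b$ and $\Delta$ are positive and of exact order $\sqrt\alpha$.

Besides the clock volleys, a member of $L$ receives a volley of strength $\alpha-a$ from its own group and the volley of $F$. Setting (\ref{rule}) equal to zero gives
\begin{equation}
\xi_{j+1}=A\xi_j+bw_j-P_j.
\label{xi}
\end{equation}
A member of $F$ receives a volley of strength $m-a$ from its own group. It receives the $j$th volley of $L$ after its reset exactly when $\sigma_j=1$. Write $qR^{j+1}(\xi_{j+1}-g_{j+1})$ for the time at which it would fire in the absence of the next volley of $L$. Since $\lambda-(m-a)q/R=A+\Delta$, the firing rule gives
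\[
\xi_{j+1}-g_{j+1}=(A+\Delta)(\xi_j-w_j)-\frac{\alpha}{R}\sigma_j\xi_j-Q_j,
\]
that is,
\begin{equation}
g_{j+1}=-\Delta\xi_j+Bw_j+\frac{\alpha}{R}\sigma_j\xi_j+Q_j-P_j.
\label{g}
\end{equation}
The follower fires spontaneously if $g_j>0$, and is triggered by $L$ if $-\alpha\xi_j<g_j\leq0$. Consequently (\ref{xi}) and (\ref{g}), with $w_j=\max(g_j,0)$, describe the network exactly as long as
\begin{equation}
\xi_j=\beta+o(1),\qquad -\alpha\xi_j<g_j=o(1).
\label{valid}
\end{equation}

We now choose the stored signal $\delta$. Divide the rounds $1,\ldots,k$ into $\lfloor k/3\rfloor$ consecutive blocks of lengths $3$, $4$ or $5$, and repeat this division with period $k$. Given a number $H$, set
\[
(\bar g_j,\bar w_j,\bar\sigma_j)=
\begin{cases}
(0,0,1/2),&\text{$j$ second in its block},\\
(H,H,1),&\text{$j$ third in its block},\\
(-\alpha\beta/2,0,0),&\text{otherwise}.
\end{cases}
\]

{\it Lemma 3:} For small $\alpha$ there are sizes of the clock groups with $\nu_n=\mu+o(1)$, a number $H$ with $\alpha\beta\leq H=O(\alpha)$, and real $k$-periodic sequences $\delta_n=o(1)$ and $\bar\xi_j=\beta+o(1)$, such that
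\begin{eqnarray}
\bar\xi_{j+1}&=&A\bar\xi_j+b\bar w_j-P_j,\label{ref1}\\
\bar g_{j+1}&=&-\Delta\bar\xi_j+B\bar w_j+\frac{\alpha\beta}{R}\bar\sigma_j+Q_j-P_j.\label{ref2}
\end{eqnarray}

Let $M$ be a large constant, and put
\[
J=\left\lfloor\frac{R(\Delta\beta-M\alpha)}{a(R-q)}\right\rfloor,
\]
which is positive for small $\alpha$. Distribute $N-|L|-|F|-J$ oscillators as evenly as possible over the $K$ groups, and add the remaining $J$ to $G_0$. Then $\nu_n=\mu+O(\sqrt\alpha)$.

For a $k$th root of unity $\omega$, put $z=\omega^K$ and
\[
p(\omega)=\frac1R\sum_{i=1}^K\nu_i(r\omega)^i,\quad
\tilde p(\omega)=\frac1R\sum_{i=1}^K\nu_{i+k}(r\omega)^i.
\]
The additional oscillators enter $p$ at $i=k$ and $\tilde p$ at $i=K$. Together with (\ref{beta}), this gives
\begin{eqnarray}
&&\tilde p(\omega)-p(\omega)=(\Delta\beta-M\alpha)\frac{Rz-q}{R-q}+O(a),\label{pp}\\
&&\left|\frac{p(\omega)}{A-z}\right|\leq\frac{p(1)}{A-1}=\beta+O(\sqrt\alpha),\label{pA}
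\end{eqnarray}
with constants independent of $M$.

Write $1+\delta_n=\sum_\omega d(\omega)\omega^n$ with $d(1)=1$. Then $P_j=\sum_\omega p(\omega)d(\omega)z^j$, and $Q_j$ is the same sum with $\tilde p$ in place of $p$. As $K$ and $k$ are coprime, $z$ runs once over the $k$th roots of unity. Let hats denote the coefficients of $z^j$ in the barred sequences. Equation (\ref{ref1}) says that $(A-z)\hat\xi=pd-b\hat w$. Equation (\ref{ref2}) then becomes
\begin{equation}
D(\omega)d(\omega)=z\hat g-\Big(B+\frac{\Delta b}{A-z}\Big)\hat w-\frac{\alpha\beta}{R}\hat\sigma,
\label{mode}
\end{equation}
where $D=\tilde p-p-\Delta p/(A-z)$.

For $\omega=1$, we have $D=-M\alpha+O(\alpha)$, $\hat g=\hat w+O(\alpha)$ and $\hat w=H\lfloor k/3\rfloor/k$. So (\ref{mode}) is a linear equation for $H$,
\[
(\lambda-1+o(1))\frac{\lfloor k/3\rfloor}{k}H=M\alpha+O(\alpha),
\]
in which the implied constant is independent of $M$. For a large fixed $M$, its solution satisfies $\alpha\beta\leq H=O(\alpha)$.

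For $\omega\neq1$, we have $|Rz-q|>R-q$. By (\ref{pp}) and (\ref{pA}),
\[
|D(\omega)|\geq\Delta\beta\Big(\frac{|Rz-q|}{R-q}-1-o(1)\Big),
\]
which is at least a positive multiple of $\sqrt\alpha$. The right side of (\ref{mode}) is $O(\alpha)$. Hence (\ref{mode}) has a unique solution $d(\omega)=O(\sqrt\alpha)$. Conjugate roots give conjugate solutions, so $\delta$ is real. The formula for $\hat\xi$ now gives $\bar\xi_j=\beta+o(1)$, and Lemma 3 is proved.

\medskip
\noindent{\bf Step 4}: {\it The expanding map.}

We allow each $P_j$ and $Q_j$ in (\ref{xi}) and (\ref{g}) to differ by at most $\alpha^3$ from its value in Lemma 3. Put $\eta_j=\xi_j-\bar\xi_j$ and $\kappa=\alpha\beta/(2R)$. Subtracting (\ref{ref1}) and (\ref{ref2}), we get
\begin{eqnarray*}
\eta_{j+1}&=&A\eta_j+b(w_j-\bar w_j)+O(\alpha^3),\\
g_{j+1}-\bar g_{j+1}&=&-\Delta\eta_j+B(w_j-\bar w_j)\\
&&+\frac{\alpha}{R}(\sigma_j\xi_j-\bar\sigma_j\beta)+O(\alpha^3).
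\end{eqnarray*}
Let $j$ be the first round of a block of length $\ell$. Assume that $\sigma_j=0$ and $\eta_j=b\kappa v$ with $|v|\leq2$. We follow the block round by round; throughout it, $\eta$ remains $O(\alpha^{3/2})$.

In round $j+1$, we have $g_{j+1}=-\Delta b\kappa v+O(\alpha^3)$. Since $\Delta b\kappa$ is of exact order $\alpha^2$, there is a threshold $v_0=o(1)$ such that $\sigma_{j+1}=1$ exactly when $v<v_0$. Also $w_{j+1}=O(\alpha^2)$.

In round $j+2$, we have $\eta_{j+2}=b\kappa(\lambda^2v+o(1))$ and
\begin{equation}
g_{j+2}=H+\kappa(2\sigma_{j+1}-1+o(1)).
\label{kick}
\end{equation}
This is positive, because $H>2\kappa$. So $\sigma_{j+2}=1$ and $w_{j+2}=g_{j+2}$.

In round $j+3$, we have
\begin{eqnarray*}
\eta_{j+3}&=&b\kappa(\lambda^3v+2\sigma_{j+1}-1+o(1)),\\
g_{j+3}&=&-\alpha\beta/2+\lambda\kappa(2\sigma_{j+1}-1)+o(\alpha).
\end{eqnarray*}
As $\lambda<R$, it follows that $-\alpha\xi_{j+3}<g_{j+3}<0$. The follower is therefore triggered again. In any further round up to $j+\ell$ we have $g=-\alpha\beta/2+o(\alpha)$, so it stays triggered.

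The next block thus starts with $\sigma=0$ and with
\begin{equation}
v'=\lambda^{\ell-3}(\lambda^3v+2\sigma_{j+1}-1)+o(1).
\label{map}
\end{equation}
By (\ref{small}), $|v'|\leq\lambda^2(2\lambda^3-1)+o(1)<2$. When the numbers $P$, $Q$ and $\sigma_{j+1}$ are fixed, all the recursions are affine. The derivatives of $w_{j+1}$ and $w_{j+2}$ with respect to $\eta_j$ are $o(1)$, so $\mathrm{d}v'/\mathrm{d}v=\lambda^\ell+o(1)$. All these estimates are uniform over the blocks, and we obtain

{\it Lemma 4:} Let $\alpha$ be small, and let $P_j$ and $Q_j$, $j\geq1$, lie within $\alpha^3$ of their values in Lemma 3. Suppose that $F$ is triggered by $L$ in round $1$ and that $|\eta_1|\leq2b\kappa$. Then (\ref{valid}) holds in all later rounds, and every block starts with $\sigma=0$ and $|v|\leq2$. For fixed $P$ and $Q$, a block of length $\ell$ acts on $v$ by a map with two affine branches of slopes $\lambda^\ell+o(1)$. The branch is recorded by the value of $\sigma$ in the second round of the block.

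\medskip
\noindent{\bf Step 5}: {\it An open set of initial phases.}

We prescribe the first firing times, and then recover the initial phases from them.

\noindent{\bf Case 1}: $|L|=1$ and $N$ is large.

Let $G_n$ fire first at the time $x_n$ of Lemma 2 for $-2k<n\leq0$, and at $X_n$ for $1\leq n\leq K-2k$. Let $L$ fire first at $\xi_0$ and $F$ at $q\zeta_0$. The overshoot of $G_n$ at $X_{n+K}$ is within $o(1)$ of one of the values in Lemma 2(iii), so its second firing is triggered at $X_{n+K}$.

Define $P_0$ and $Q_0$ as in Step 3, but using the actual arrival times of the clock volleys. Choose $\xi_0$ and $\zeta_0$ to solve
\begin{eqnarray*}
(A+b)\xi_0-b\zeta_0-P_0&=&\bar\xi_1,\\
(A+\Delta)\zeta_0-\frac{\alpha\xi_0}{2R}-Q_0&=&\bar\xi_1+\frac{\alpha\beta}{2}.
\end{eqnarray*}
The sums $P_0$ and $Q_0$ involve only clock firings of index $n>-k$. By Lemma 2(i), they are within $C\varepsilon\mu+o(1)$ of $(\lambda-1)\beta$, where $C$ denotes a constant depending only on $I$ and $\tau$. So $\xi_0$ and $\zeta_0$ are within $C\varepsilon\mu+o(1)$ of $\beta$. The distance from $\beta$ to $1$ and to $r$ is at least $s/4$, and $\mu/s$ is small when $\varepsilon$ is small. Hence $L$ and $F$ do receive exactly the clock volleys counted in $P_0$ and $Q_0$. The firing rule gives
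\[
\xi_1=\bar\xi_1,\qquad g_1=-\frac{\alpha\beta}{2}\pm\frac{\alpha\xi_0}{2R},
\]
where the sign depends on whether $\zeta_0<\xi_0$. With either sign, $F$ is triggered by $L$ in round $1$, and Lemma 4 applies.

Some first firing times may coincide with arrivals, namely those of $F$ and of $G_n$ with $n\geq1$. We have checked strict inequalities on both sides of these coincidences. An arbitrarily small displacement of the first firing times of the groups therefore makes all first firings spontaneous and preserves the conclusions. We can also arrange that, for $-2k<n\leq-k$, the overshoot of $G_n$ at its second firing is not an integer multiple of the contribution of one triggering spike. Indeed, this overshoot is a nonconstant affine function of $x_n$, whereas the triggering time does not depend on $x_n$.

Now let the first firing times $u_1,\ldots,u_N$ of the individual oscillators vary independently in a sufficiently small open box around these values. The first volleys are then spread over short intervals. The only firings that they trigger are the second firings of $G_n$ with $-2k<n\leq-k$. By the non-integer condition, all members of such a group are triggered by the same spike of the volley. They receive the rest of that volley after the reset, which is harmless by (\ref{margin}).

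These $k$ simultaneous firings determine all later clock firings, and give a $k$-periodic sequence arbitrarily close to $\delta$. Every other clock group, and $F$, is synchronized at its second firing by a volley that is not spread. Thus (\ref{xi}) and (\ref{g}) hold for $j\geq1$, and Lemma 4 applies throughout the box.

It remains to realize the times $u_i$. All of them precede all second firings, so the required initial values are
\begin{equation}
y_i=u_i+a\sum_{l:\;qu_l<u_i}qu_l .
\label{init}
\end{equation}
On the box this is a triangular linear map with unit diagonal. The largest $y_i$ belongs to $G_{K-2k}$. The inequality $W_{1-2k}<\mu Rr^{1-2k}$ shows that it is smaller than $\Lambda\min_iu_i$ when $\alpha$ and the box are small. Take $x_{\rm s}$ slightly below all the $u_i$. Then $x_{\rm s}<y_i<\Lambda x_{\rm s}$, and the phases $\phi_i(0)=1-\gamma^{-1}\ln(y_i/x_{\rm s})$ fill an open set $U\subset(0,1)^N$.

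\noindent{\bf Case 2}: $|L|=\lfloor c_3N\rfloor$, where $c_3>0$ is a small constant and $N$ is so large that $a\leq\alpha^4$.

The members of $L$ must now be synchronized at their first firing. For this purpose one member of a clock group, the {\it messenger}, fires first at $\xi_0/q$. We show that it joins its group after a bounded number of rounds.

Let $\xi_*$ be the limit of $\xi_0$ as $\alpha\to0$. It does not depend on the $x_l$ with $l\leq-k$. Consider a test oscillator that fires at $\xi_*/q$ and receives only volleys of strength $\mu$ at the times $qx_l$ of Lemma 2. The estimates of Step 2 show that it fires next at $Rr^{-k}\chi_1$ with $|\chi_1-\beta|\leq C\mu$, so $1<\chi_1<r$. By (\ref{beta}), its later firing times are $R^jr^{-k}\chi_j$, where
\[
\chi_j=\beta+\lambda^{j-1}(\chi_1-\beta),
\]
as long as $1<\chi_j<r$. The number $\chi_1$ depends on $x_{-k}$ with nonzero slope. After a slight change of the $x_l$ with $l\leq-k$, made independently of $\alpha$ and $N$, we may therefore assume that $\xi_*/q$ is not an arrival time, that $\chi_1\neq\beta$, and that no $\chi_j$ equals $1$ or $r$.

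By (\ref{W}) and (\ref{margin}), $(\lambda-1)(\beta-1)=W/R<\mu$. By (\ref{beta}), $(\lambda-1)(r-\beta)<(\lambda-1)(r-1)<\mu r$. Hence the first $\chi_j$ outside $(1,r)$ lies in $(1-\mu,1)$ or in $(r,r+\mu r)$. In the first case the test oscillator is triggered together with $G_{-k}$, and in the second together with $G_{1-k}$. We take the messenger from that group. Only finitely many strict inequalities are involved, so for small $\alpha$ the messenger behaves in the same way.

Give the members of $L$ initial values with
\[
0<y_i-\xi_0-a\sum_{l:\;qu_l<\xi_0}qu_l<a\xi_0.
\]
The first spike of the messenger then triggers all of them at $\xi_0$. Afterwards they receive identical inputs and stay synchronized. Since $\chi_j\neq\beta$, the later separate spikes of the messenger arrive at a distance bounded below from the firings of all groups. These spikes, and their absence from the volleys of its group, change finitely many $P_j$ and $Q_j$ by $O(a)=O(\alpha^4)$. This is within the tolerances of Case 1 and of Lemma 4.

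The rest of Case 1 is unchanged. The coordinates of the box are now the times $u_i$ for $i\notin L$ and the values $y_i$ for $i\in L$, and we again obtain an open set $U$.

\medskip
\noindent{\bf Step 6}: {\it Proof of Properties 1--3.}

In both cases $\xi_0$ is, up to a constant factor, one coordinate of the box. Fix all the others. This fixes the firing times of the clock. Let $j_*$ be the first round of a block from which on the messenger has no separate effect; in Case 1 take $j_*=1$. For $j\geq j_*$, the numbers $P_j$ and $Q_j$ are independent of $\xi_0$.

Given $\sigma_1,\ldots,\sigma_{j_*}$, the number $\xi_{j_*}$ is an affine function of $\xi_0$. Its slope is $\lambda^{j_*}+o(1)$, because $j_*$ is bounded and the messenger contributes $O(a)$. So the value of $v$ in round $j_*$ is a piecewise affine function of $\xi_0$, with finitely many branches and nonzero slopes.

Put $\theta=\sqrt\lambda$. By Lemma 4, two values $v$ and $\tilde v$ that produce the same first $n$ symbols $\sigma_{j_*},\sigma_{j_*+1},\ldots$ satisfy
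\begin{equation}
|v-\tilde v|\leq4\,\theta^{5-n}.
\label{cyl}
\end{equation}
In particular, different values of $\xi_0$ produce different sequences $(\sigma_j)$. These sequences can differ only in the second rounds of blocks. For such a round $j$, (\ref{kick}) gives
\begin{eqnarray}
T_j&=&\frac1\gamma\ln\frac{R(\xi_{j+1}-w_{j+1})}{\xi_j-w_j}\nonumber\\
&=&\bar T_j-\frac{\alpha}{2\gamma R}(2\sigma_j-1+o(1)),
\label{isi}
\end{eqnarray}
where $\bar T_j=\gamma^{-1}\ln[R(\bar\xi_{j+1}-H)/\bar\xi_j]$ has period $k$ and is the same for all points of $U$. A change of $\sigma_j$ therefore changes $T_j$ by at least $\alpha/(2\gamma R)$. This proves Property 1 with that constant.

Next, suppose that $(\sigma_j)$ contains fewer than $\theta^n$ words of some length $n$. From round $j_*$ on, it is then a concatenation of words from a set $\mathcal{W}$ with $|\mathcal{W}|<\theta^n$. By (\ref{cyl}), for every $i\geq1$ the values of $v$ with this property are covered by $|\mathcal{W}|^i$ intervals of length $4\theta^{5-ni}$. They form a null set, and so do the corresponding values of $\xi_0$. There are only countably many pairs $(n,\mathcal{W})$, and Fubini's theorem gives Property 2.

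Finally, suppose that $\limsup_j|T_j-\pi_j|<\alpha/(4\gamma R)$ for a sequence $\pi$ of period $n$. By (\ref{isi}), $\sigma_{j+kn}=\sigma_j$ for all large $j$. The number of words of each length is then bounded, which contradicts Property 2. This proves Property 3 with the constant $\alpha/(4\gamma R)$.

In Case 2 we have $|F|\geq\lfloor c_3N\rfloor$, and $\alpha\to c_3E>0$ as $N\to\infty$. This gives Theorem 1. In Case 1 we have $\alpha=E/(N-1)$. The clock oscillators are triggered at every firing after the first, and $F$ never fires spontaneously three times in succession. This gives Theorem 2.

In summary, identical leaky integrate-and-fire oscillators with delayed excitatory all-to-all coupling need not become periodic, even if a null set of initial phases is discarded. For $\tau<1/3$, weak coupling and large $N$, the network can generate a periodic drive by itself and use it to confine an unstable firing time to an expanding interval map. Preservation of the firing order is no obstacle to this. The set $U$ and the constant $c$ obtained here are small, and we make no claim that such solutions are typical, so the result is consistent with the simulations cited above. It does rule out an almost-everywhere convergence theorem of Mirollo--Strogatz type for this model, with periodic cluster states in place of synchrony. Our proof does not cover small networks, strong coupling, longer delays or other rise functions $f$.

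\end{document}
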